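# Storage and Accuracy Limits for Tensor-on-Tensor Regression with Tensor Train Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tensor-on-tensor (ToT) regression, a tensor train (TT) describes $d^{N+M}$ coefficients with polynomially many parameters. Qin and Zhu proposed one algorithm that stores the whole coefficient tensor and another that stores only its factors, and observed a trade-off between storage and accuracy in their guarantees. We determine the best trade-off available to any algorithm that reads the data in a few passes. For Gaussian covariates, one explicit function gives the minimax error at every sample size and memory size, up to factors that do not affect its exponent as the order and mode size grow. The lower bound is unconditional and holds at TT rank one, and one-pass estimators attain it. In particular, reaching the unconstrained error requires enough memory for the whole tensor or the whole data set, up to polynomial factors. With $s\ll d^M$ bits, the sample complexity is the median of $d^N/s$, $d^M/\sqrt s$ and $d^{N+M}/s$. When $N<3M/2$, its exponent drops discontinuously once one response fits in memory.

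## I. Introduction

ToT regression [2] relates covariates $\mathcal B_k$ of order $N$ to responses $\mathcal Y_k$ of order $M$. We take $N,M\ge1$, give every mode size $d\ge2$, and put
$$K=N+M,\qquad D_1=d^N,\qquad D_2=d^M,\qquad D=D_1D_2 .$$
After vectorization, the model is
$$Y_k=X^\top B_k+E_k,\qquad k=1,\dots,m,\tag{1}$$
where $X\in\mathbb R^{D_1\times D_2}$ is an unfolding of the coefficient tensor. The vectors $B_k\sim\mathcal N(0,I)$ and $E_k\sim\mathcal N(0,\gamma^2I)$ are independent, and $\gamma>0$.

The tensor has TT ranks at most $r$ if each unfolding that separates its first $i$ modes from the rest has rank at most $r$. It is then described by $O(Kdr^2)$ numbers [3]. For this model, Qin and Zhu [1] bound the squared error of constrained least squares by $O(\gamma^2Kdr^2\log K/m)$. They also study iterative hard thresholding (IHT), whose iterate has $D$ entries, and Riemannian gradient descent (RGD), whose iterate consists of the factors. Their error bound for RGD is the weaker one. This compares two upper bounds, and leaves open how much accuracy a small memory must cost.

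Luo and Zhang [4] give low-degree evidence for limits on running time in the Tucker model. Limits on memory are known for neighboring problems. For sparse regression and sparse means, the required product of memory and sample size is linear in the dimension [5], [6]. Recent multi-pass bounds for sparse PCA are also at most linear in the dimension [9]. Dagan and Shamir [7] obtain a quadratic bound for finding a correlated pair among $p$ Gaussian coordinates, provided the correlation is below about $p^{-3}$. They note that storing samples defeats this bound above $p^{-1/2}$, and leave its exact range open. Dudeja and Hsu [8] prove bounds proportional to the tensor size for asymmetric tensor PCA and, at small signal strength, for higher-order canonical correlations. Branching-program bounds begin with Raz [10] and extend to constantly many passes [11]. The recent preprint [12] also concerns memory in statistical problems; we have not compared its theorems with ours in detail.

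**Table I.** Squared error divided by $\gamma^2$, omitting lower-order factors.

| Setting | Error | Source |
|---|---|---|
| Unlimited memory | $1/m$ | [1] |
| $S\le D_1$ bits, scalar response | $\min\{1,D_1/(mS)\}$ | analogues in [5], [6] |
| $S\le D$ bits, very weak correlation | $D/(mS)$ | analogues in [7], [8] |
| Tensor response, all $m$ and $S$ | $\Psi(m,S)$ in (2) | this paper |

**Our contributions:** Define three effective sample sizes,
$$m_\times=\min\Big\{m,\ \frac{S}{D_{\max}}+\frac{mS}{D}\Big\},\quad m_Y=\min\Big\{m,\ \frac{S+m\sqrt S}{D_2}\Big\},\quad m_B=\min\Big\{m,\ \frac{mS}{D_1}\Big\},$$
and let
$$\Psi(m,S)=\min\Big\{1,\ \frac1{m_\times},\ \frac1{m_B}+\frac1{\sqrt{m_Y}}\Big\}.\tag{2}$$

**Statistical limits.** We prove that $T$ passes with $s$ bits cannot substantially improve on the error $\gamma^2\Psi(m,Ts)$. To our knowledge, the square-root dependence on memory, the discontinuity at the size of one response, and the characterization at all sample sizes are new.

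**Algorithmic guarantees.** We attain $\gamma^2\Psi(m,s)$ in one pass, up to a polynomial factor. One estimator uses cross moments. The other first learns the response subspace without reading the covariates.

**Notations.** $D_{\max}$ and $D_{\min}$ are the larger and smaller of $D_1,D_2$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. We write $x^\pm=\max\{\pm x,0\}$. Constants $c,C$ may change between occurrences.

## II. Statistical Limits for TT-ToT Regression

### A. Estimators with bounded memory

We use the model of [7], [8]. An algorithm reads the $m$ samples in order, $T$ times, and keeps $s$ bits between samples. Each update is an arbitrary measurable function of the time, the state and the current sample. The output is an arbitrary function of the final state. A random seed is available for free.

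Let $\mathbb X$ be the set of tensors with TT ranks at most $r$ and $\|X\|_F\le\gamma$. Define $\mathcal R(m,s,T)$ as the infimum of all $\rho$ for which some algorithm satisfies
$$\inf_{X\in\mathbb X}\ \mathbb P\big(\|\widehat X-X\|_F^2\le\rho\big)\ge\tfrac23 .$$
Lower bounds on $\mathcal R$ remain valid if the norm constraint is removed. From now on, $S=Ts$.

### B. Minimax lower bounds

**Theorem 1 (Lower bound at every memory size).** *For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ such that, for all $N,M,d,r,m,s,T$,*
$$\mathcal R(m,s,T)\ \ge\ \frac{\gamma^2\,\Psi(m,Ts)}{C_\epsilon^{K}(md)^{\epsilon}} .$$

Section VI contains the proof. Its main difficulty is that a block of samples may determine $X$ even though the algorithm learns almost nothing from that block. We first bound the low-degree Hermite components of the likelihood ratio, conditioned on $O(S)$ bits. We then show that, for a streaming algorithm, these components control the entire likelihood ratio. The second step adapts the decomposition that Forbes and Kelley [13] used for read-once branching programs. A positivity argument extends it to any number of passes.

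The factor $C_\epsilon^K$ is $D^{o(1)}$ as $d\to\infty$, but it matters for small $d$. Near the unconstrained rate, a simpler argument in the manner of [6], [7] avoids it.

**Theorem 2 (Memory needed for the unconstrained rate).** *There is an absolute constant $c>0$ with the following property. If $\mathcal R(m,s,T)\le\lambda\gamma^2/m$ and $1\le\lambda\le c\sqrt m$, then*
$$Ts\ \ge\ \frac{c\,\min\{d^{N+M},\ m\,d^{\max(N,M)}\}}{\lambda^2\log(2\lambda)} .$$

This is proved in Section VII.

## III. Estimation Methods for TT-ToT Regression

### A. Cross moments

The matrix $B_kY_k^\top$ has mean $X$. We can keep a linear sketch of its average, or keep as many complete samples as fit in memory. These choices give the terms $mS/D$ and $S/D_{\max}$ in $m_\times$.

### B. Responses first

The response covariance is $X^\top X+\gamma^2I$. A partial trace reduces it to a matrix of size about $\sqrt s\times\sqrt s$, whose signal part has rank at most $r$. Starting from this matrix, we recover the response subspace one mode at a time, as in TT-SVD. We then regress the projected responses on the covariates. Partial traces were used for tensor PCA in [19].

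**Theorem 3 (Matching upper bound).** *Let $\Lambda=(Kdr\log 2m)^C$ for a sufficiently large absolute constant $C$. If $s\ge\Lambda$, then*
$$\mathcal R(m,s,1)\le\Lambda\,\gamma^2\,\Psi(m,s).$$

The proof is in Section VIII. The estimators search a net, and we make no claim about their running time. Since $\Psi(m,Ts)\ge\Psi(m,s)/T$, polynomially many passes do not change the exponent of the risk.

### C. Comparison with IHT and RGD

Gradients are sums over samples, so each iteration of IHT or RGD takes one pass. At finite precision, both are algorithms of the kind considered here, with states of $O(D)$ and $O(Kdr^2)$ numbers.

Take $\lambda$ polynomial in $K,d,r$. Theorem 2 shows that error $\lambda\gamma^2/m$ requires memory for the whole tensor, as in IHT, or for the whole data set, up to polynomial factors. By Theorem 3, either suffices.

This does not conflict with the local convergence of RGD. The hard tensors in Theorem 2 have rank one and squared norm $2\lambda\gamma^2/m$. For a suitable polynomial $\lambda$, they meet the sample-size condition for RGD in [1]. The proof shows that the required *starting point* cannot be computed with polynomial memory and polynomially many passes.

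The theorems also locate the sample size at which estimation becomes possible.

**Corollary 1.** *Let $d,K\to\infty$ with $N/K\to\nu\in(0,1)$, and put $\mu=1-\nu$. Suppose $rT=D^{o(1)}$, $s=D^{\alpha+o(1)}$ and $m=D^{\beta+o(1)}$, where $\alpha,\beta>0$. Then $\mathcal R=\gamma^2\Psi(m,s)D^{o(1)}$. For $\alpha\ne\mu$, define*
$$\beta^*(\alpha)=\begin{cases}\operatorname{median}\{\nu-\alpha,\ \mu-\alpha/2,\ 1-\alpha\},&\alpha<\mu,\\ (\nu-\alpha)^+,&\alpha>\mu.\end{cases}$$
*Then $\mathcal R=\gamma^2D^{-o(1)}$ if $\beta<\beta^*$, and $\mathcal R\le\gamma^2D^{-\Omega(1)}$ if $\beta>\beta^*$.*

*Proof.* Combine Theorems 1 and 3, with $\epsilon$ arbitrarily small. The function $\Psi$ has a negative exponent exactly when $m_\times$ has a positive one, or both $m_B$ and $m_Y$ do. For $\alpha<\mu$, these alternatives read $\beta>1-\alpha$ and $\beta>\max\{\nu-\alpha,\mu-\alpha/2\}$. For $\alpha>\mu$, the exponent of $m_Y$ is positive, and $m_\times\le2m_B$, so only $m_B$ matters. ∎

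For example, let $N=M$. With memory just below $d^M$, about $d^{M/2}$ samples are needed. Just above $d^M$, the sample exponent is zero.

## IV. Conclusion

The function $\Psi$ gives the exponent of the trade-off between storage and accuracy in Gaussian TT-ToT regression. Memory comparable to the size of the TT factors does not suffice for few-pass estimation at the unconstrained rate. We have not determined the polynomial factors, whether $C_\epsilon^K$ can be removed, or the best use of exponentially many passes.

# Supplementary Material

## V. Common Setting for the Lower Bounds

Rescale so that $\gamma=1$. Let $\theta=(\theta_1,\dots,\theta_K)$ be uniform on $(\{\pm1\}^d)^K$, and put
$$u=\bigotimes_{t\le N}\frac{\theta_t}{\sqrt d},\qquad v=\bigotimes_{t>N}\frac{\theta_t}{\sqrt d},\qquad X=\tau uv^\top .$$
Write $\mathbb P_\theta$ for the law of the data. Under the null law $\mathbb Q$, all coordinates are independent standard Gaussians, independent of $\theta$. Expectations below are over $\theta$ and $\mathbb Q$ unless specified otherwise. Conditional expectations keep $\theta$ fixed.

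The prior is symmetric under $X\mapsto-X$. Thus an output independent of $\theta$ has error less than $\tau$ with probability at most $1/2$. If, for every algorithm, the output laws under $\mathbb P_\theta$ and $\mathbb Q$ have average total variation distance below $1/6$, it follows that $\mathcal R\ge\tau^2$. It suffices to bound this distance for each fixed seed.

Fix a deterministic algorithm. For $0\le k\le m$, let $V_k$ list the state after $k$ samples in each pass, together with the final state of each pass. Every $V_k$ determines $V_0$, $V_m$ and the output. A pair $(V_k,V_l)$ takes at most $2^{3S}$ values.

**Lemma 1.** *Let $0=k_0\le\dots\le k_p=m$. Under $\mathbb Q$, given $V_{k_0},\dots,V_{k_p}$, the blocks of samples $(k_{b-1},k_b]$ are independent. The conditional law of each block depends only on its two endpoint values. If an alternative law has independent blocks with likelihood ratios $L^{(b)}>0$, then*
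$$\mathrm{KL}(\text{null output}\,\|\,\text{alternative output})\le\sum_b\mathbb E_{\mathbb Q}\Big[-\log\mathbb E\big(L^{(b)}\mid V_{k_{b-1}},V_{k_b}\big)\Big].\tag{3}$$

*Proof.* A feasible list of endpoint values occurs exactly when every block maps its $T$ prescribed incoming states to its $T$ prescribed outgoing states. This follows by induction along the execution. The event is therefore a product set, which gives the independence statements. The likelihood ratio of the list is the product of the conditional expectations in (3), and the list determines the output. ∎

By Pinsker's inequality, an average value of at most $1/50$ in (3) gives average total variation at most $1/10$.

## VI. Proof of Theorem 1

We treat a slightly larger family. Let $(B,Y)$ be centered Gaussian with
$$\operatorname{Cov}B=I,\qquad \operatorname{Cov}(B,Y)=\tau uv^\top,\qquad\operatorname{Cov}Y=I+\kappa vv^\top,$$
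where $0<\tau\le1/12$ and $\kappa\in\{0,\tau^2\}$. Model (1) has $\kappa=\tau^2$. We also allow $M=0$, with $v=1$.

The Hermite generating function of $\mathcal N(0,I+\Sigma)$ is $\exp(z^\top\Sigma z/2)$. Hence the likelihood ratio of an interval $I$ of samples is $L_I=\sum_{j\ge0}\Phi_j^I$, where
$$\Phi_j^I=\frac1{j!}:\!\Big(\sum_{k\in I}\big[\tau\langle B_k,u\rangle\langle Y_k,v\rangle+\tfrac\kappa2\langle Y_k,v\rangle^2\big]\Big)^{j}\!: .$$
The colons denote projection onto Hermite degree $2j$. Write $L_I^{\le J}$ and $L_I^{>J}$ for the sums over $j\le J$ and $j>J$.

For one sample, $\|\Phi_j\|_2^2\le\binom{2j}j\|\Sigma/2\|_F^{2j}\le(3\tau^2)^j$. Lemma 4 gives $\|\Phi_j\|_4\le(6\tau)^j$, so
$$\|L_k^{>j}\|_4\le(12\tau)^{j+1}.\tag{4}$$

### A. Low-degree components

For $n\le D_{\min}$, set
$$\eta=\frac{\tau^2S}{D_{\max}}+\frac{\tau^4n^2\sqrt S}{D}+\kappa^2\min\Big\{n,\ \frac{S+n\sqrt S}{D_2}\Big\}.\tag{5}$$
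In the next lemma and its proof, $\lesssim$ hides a factor $C^K(\log2d)^C$, where $C$ depends only on $j$ and $q$.

**Lemma 2.** *Suppose $|I|\le n$ and $\eta\le1$. If a function $W$ of the data takes at most $2^{3S}$ values, then for $j\ge1$ and $q\ge2$,*
$$\big\|\mathbb E(\Phi_j^I\mid W)\big\|_q^2\lesssim\eta^{\max\{1,\,j/4\}} .$$

*Proof.* Since $\eta$ increases with $n$, assume $|I|=n$. Write $|F|_2$ and $\langle F,F'\rangle_\theta$ for the norm and inner product in $L^2(\theta)$. Every function of $\theta$ below has degree $O(jK)$. By Lemma 4, its $L^p(\theta)$ norm is $\lesssim|F|_2$ for any $p$ depending only on $j,q$.

**Step 1: decoupling.** Let $f_w$ be a unit vector of $L^2(\theta)$ in the direction of $\mathbb E(\Phi_j^I\mid W=w)$. For a random function $F$ of $\theta$, define the seminorm
$$\mathsf N(F)=\Big\|\max_w|\langle f_w,F\rangle_\theta|\Big\|_q .$$
Jensen's inequality gives $\|\mathbb E(\Phi_j^I\mid W)\|_q\lesssim\mathsf N(\Phi_j^I)$.

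For independent standard Gaussian vectors $Z_1,\dots,Z_l$ and $Z=l^{-1/2}\sum_iZ_i$, we have the standard identity
$$:\!Z^{\otimes l}\!:\ =l^{l/2}\,\mathbb E(Z_1\otimes\dots\otimes Z_l\mid Z).$$
Apply it with $l=2j$, use Jensen's inequality, and expand the product. It remains to bound $\mathsf N(\phi_1\cdots\phi_j)$, where
$$\phi_i(\theta)=c_i\langle G_ix_i,H_iy_i\rangle$$
and all $G_i,H_i$ are independent standard Gaussian matrices with $n$ rows. There are two types of factors.

- A *cross factor* has $c_i=\tau$ and $\{x_i,y_i\}=\{u,v\}$, ordered so that $\dim x_i=D_{\max}$.
- A *response factor* has $c_i=\kappa$ and $x_i=y_i=v$.

**Step 2: removing partial traces.** Let $h$ be the least integer with $d^h>\sqrt S$. Call a Walsh character of $\theta$ *low* if it involves fewer than $h$ modes, and *high* otherwise. Let $\mathsf P$ project onto the low characters.

The character of $v_\alpha v_\beta$ involves exactly the modes where the multi-indices $\alpha,\beta$ differ. The same holds for two entries of $u\otimes v$. Each multi-index has at most $2^K\sqrt S$ multi-indices at Hamming distance less than $h$. The entries of $G_i^\top H_i$ are uncorrelated, with variance $n$. Thus a response factor $\phi$ and two distinct cross factors $\phi',\phi''$ satisfy
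$$\mathbb E|\mathsf P\phi|_2^2\le2^K\frac{n\kappa^2\sqrt S}{D_2},\qquad \mathbb E|\mathsf P(\phi'\phi'')|_2^2\le2^K\frac{n^2\tau^4\sqrt S}{D}.$$
Call these projections *small pieces*. If the minimum in (5) is $n$, count each entire response factor as a small piece, since $\mathbb E|\phi|_2^2=n\kappa^2$. Otherwise, split each response factor into its low and high parts. In both cases, Lemma 4 shows that every small piece $F$ satisfies
$$\big\||F|_2\big\|_q^2\lesssim\eta.\tag{6}$$

Expand $\prod_i\phi_i$ over tuples of characters $(\chi_1,\dots,\chi_j)$. A *mask* is a $\{0,1\}$-valued function of the indicators that $\chi_i$, or $\chi_i\chi_l$, does not involve a given mode. Applying a mask deletes the terms on which it vanishes.

Each such indicator is the Fourier transform of a probability measure: average over a common random sign change in that mode. There are at most $j^2K$ indicators. Expanding a mask $\mathfrak m$ as a polynomial in them gives
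$$\mathfrak m\Big[\prod_i\phi_i\Big](\theta)=\int\prod_i\phi_i(\theta\varepsilon_i)\,d\omega(\varepsilon),\tag{7}$$
where $\theta\varepsilon_i$ is an entrywise product and the signed measure $\omega$ has total variation norm at most $3^{j^2K}$. These sign changes preserve the joint law of the independent factors. Hence applying a mask increases $\mathsf N$ by at most $3^{j^2K}$, even when another mask is already present.

Each tuple defines a graph on the cross factors, with $i$ adjacent to $l$ when $\chi_i\chi_l$ is low. Split the expansion according to this graph, and choose a maximal matching in each graph. Matched pairs are low, and every pair of unmatched factors is high. By (7), we may discard all other conditions on the graph.

We are left with boundedly many terms of the form
$$F_0\cdot\mathfrak h\Big[\prod_{i\in R}\phi_i\Big].\tag{8}$$
Here $F_0$ is a product of independent small pieces and is independent of the factors in $R$. The mask $\mathfrak h$ requires each response factor in $R$, and each pair of cross factors in $R$, to be high.

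**Step 3: conditional concentration.** Write $\phi_i=\langle G_i,\mu_i\rangle$, where $\mu_i=c_i(H_iy_i)x_i^\top$. Call $A\subseteq R$ *special* if it consists of one response factor or of two cross factors. Define an operator from Euclidean tensors to $L^2(\theta)$ by
$$\mathsf T_Az=\mathsf R_A\Big\langle z,\bigotimes_{i\in A}\mu_i\Big\rangle,$$
where $\mathsf R_A=1-\mathsf P$ for special $A$, and $\mathsf R_A=1$ otherwise.

Condition on $F_0$ and the $H_i$. The inner product of (8) with $f_w$ is then a multilinear form in the $G_i$. Apply Lemma 5 at moment $3S+q$. At that moment, taking the maximum over $w$ costs a factor of at most two.

To bound the norm associated with a partition $\mathcal P$ of $R$, observe that $\mathfrak h$ already enforces $\mathsf R_A$ for each $A\in\mathcal P$. Insert these projections and expand $\mathfrak h$ by (7). Hölder's inequality and Lemma 4 show that the partition norm is
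$$\lesssim|F_0|_2\int\prod_{A\in\mathcal P}\|\mathsf T_A^\varepsilon\|\,d|\omega|(\varepsilon),$$
where $\mathsf T_A^\varepsilon$ uses $\mu_i(\theta\varepsilon_i)$. The law of $\|\mathsf T_A^\varepsilon\|$ does not depend on $\varepsilon$. By independence, the seminorm of (8) is
$$\lesssim\big\||F_0|_2\big\|_q\sum_{\mathcal P}\prod_{A\in\mathcal P}\sqrt S\,\big\|\,\|\mathsf T_A\|\,\big\|_q .$$
This also holds for empty $R$, with empty product one.

By Hölder's inequality and Lemma 4, $|F_0|_2$ is $\lesssim$ the product of the norms of its pieces. Each piece uses at most two factors. In view of (6), the lemma follows once we prove
$$S\,\big\|\,\|\mathsf T_A\|\,\big\|_q^2\lesssim\eta^{\max\{1,\,|A|/4\}}.\tag{9}$$

**Step 4: operator norms.** For $a,b\le2j$,
$$\big|\langle z,u^{\otimes a}\otimes v^{\otimes b}\rangle\big|_2^2\lesssim D_1^{-\lceil a/2\rceil}D_2^{-\lceil b/2\rceil}\|z\|_F^2.\tag{10}$$
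Indeed, in one mode at most $C_ad^{\lfloor a/2\rfloor}$ index tuples have a prescribed set of values of odd multiplicity. Apply Cauchy–Schwarz to the coefficient of each character.

The operator $\mathsf T_A$ is multilinear in the $H_i$. Lemma 6 reduces (9) to a bound on its flattenings. Consider the flattening that puts the indices of $H_i$ on the input side for $i\in U\subseteq A$, and on the output side for the other $i$.

For $i\in U$, the sample index is traced out, which costs a factor $n$ in squared norm. Both $x_i$ and $y_i$ are then contracted with the input. If $U\ne A$, drop the contraction $\mathsf R_A$. For $i\notin U$, the sample index passes to the output, $y_i$ contributes $\|y_i\|^2=1$, and only $x_i$ is contracted. By (10), the squared norm of the flattening is
$$\lesssim n^{|U|}\Big(\prod_{i\in A}c_i^2\Big)D_1^{-\lceil a/2\rceil}D_2^{-\lceil b/2\rceil},\tag{11}$$
where $a,b$ count the contracted copies of $u,v$.

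Without the ceilings, (11) is a product of the weights below. By (5), a weight with score $e$ is at most $(\eta/S)^{e/4}$. Here we use that response factors occur in $R$ only when the second entry attains the minimum in (5).

| Factor | Weight | Score |
|---|---|---|
| cross, in $U$ | $n\tau^2/\sqrt D$ | 1 |
| cross, outside $U$ | $\tau^2/\sqrt{D_{\max}}$ | 2 |
| response, in $U$ | $n\kappa^2/D_2$ | 2 |
| response, outside $U$ | $\kappa^2/\sqrt{D_2}$ | 2 |

If the total score $e$ is at least four, then $S(\eta/S)^{e/4}\le\eta^{e/4}$. Since $e\ge|A|$, this is the bound required for (9). If the total score is at most three, we need squared norm $\lesssim\eta/S$. There are four cases.

1. There is a single factor, outside $U$. Then (11) is $\tau^2/D_{\max}$ or $\kappa^2/D_2$.
2. There is one cross factor in $U$, alone or with one factor outside $U$. Then $a,b\ge1$, so (11) is at most $n\tau^2/D\le\tau^2/D_{\max}$.
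3. The set $U=A$ consists of three cross factors, or one factor of each type. Then $a,b$ are odd. The ceilings gain $D^{-1/2}$, and (11) is again at most $n\tau^2/D$.
4. The set $U=A$ is special. We keep $1-\mathsf P$. A character involving $t\ge h$ modes arises from at most $2^td^{M-t}$ index pairs in the response case, and $2^td^{K-t}$ in the cross case. The argument for (10) gives squared norms at most $2^Kn\kappa^2/(D_2\sqrt S)$ and $2^Kn^2\tau^4/(D\sqrt S)$, respectively.

Each of these bounds is $\lesssim\eta/S$. ∎

### B. From low degree to the full likelihood ratio

**Proposition 1.** *Let $n=\min\{m,D_{\min}\}$ and $\Gamma=C_\epsilon^K(md)^\epsilon$, with $C_\epsilon$ sufficiently large. If*
$$\tau^2+\frac mn\,\eta\le\frac1\Gamma,\tag{12}$$
*then the output laws under $\mathbb P_\theta$ and $\mathbb Q$ have average total variation distance at most $1/10$.*

*Proof.* Put $J=\lceil24/\epsilon\rceil$ and $\zeta=c\,m^{-3/J}$, where $c$ is small in terms of $J$. Let $A_0\ge1$ bound the implicit factors in Lemma 2 for $j\le J$ and $q=J$. Set $\delta=A_0\eta$.

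Condition (12) ensures $12\tau\le\zeta$ and $(m/n)\delta\le\zeta^8$. Every interval $(k,l]$ of length at most $n$ therefore satisfies
$$\big\|\mathbb E(\Phi_j^{(k,l]}\mid V_k,V_l)\big\|_J\le\min\{\sqrt\delta,\zeta^j\},\qquad1\le j\le J.\tag{13}$$

Split the samples into at most $2m/n$ blocks of length at most $n$. Fix one block and relabel its cuts as $0,\dots,l$. Define
$$\ell_k=\mathbb E(L_{(0,k]}\mid V_0,V_k),\quad\psi_k=\mathbb E(L_{(0,k]}^{\le J}\mid V_0,V_k),\quad\varphi_k=\mathbb E(L_{(k,l]}^{\le J}\mid V_k,V_l).$$
By (13), both $\|\psi_k-1\|_J$ and $\|\varphi_k-1\|_J$ are at most $J\sqrt\delta\le\zeta^2/4$. Together with (4), this gives
$$\|\psi_k\|_4,\ \|\varphi_k\|_4,\ \|L_k\|_4\le2,\qquad\|\varphi_k^-\|_2\le\zeta^J,\qquad\Pr(\psi_k<\tfrac34)\le\zeta^{2J}.\tag{14}$$

Lemma 1 gives $\ell_k=\mathbb E(\ell_{k-1}L_k\mid V_0,V_k)$. The truncated quantities satisfy such recursions up to the errors
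$$e_k=\mathbb E(\psi_{k-1}L_k\mid V_0,V_k)-\psi_k,\qquad e_k'=\mathbb E(L_k\varphi_k\mid V_{k-1},V_l)-\varphi_{k-1}.$$
To bound them, use
$$L_{(0,k-1]}^{\le J}L_k-L_{(0,k]}^{\le J}=\sum_{j=0}^J\Phi_j^{(0,k-1]}L_k^{>J-j}.$$
When conditioning on $V_0,V_k$, Lemma 1 lets us first replace $\Phi_j^{(0,k-1]}$ by its conditional expectation given $V_0,V_{k-1}$. Then (4), (13) and Hölder's inequality give $\|e_k\|_2\le(J+1)\zeta^{J+1}\le\zeta^J$. Symmetrically, $\|e_k'\|_2\le\zeta^J$.

Let $\Delta_k=(\psi_k-\ell_k)^+$. Since likelihood ratios are nonnegative,
$$\Delta_k\le|\psi_k|,\qquad\Delta_k\le\mathbb E(\Delta_{k-1}L_k\mid V_0,V_k)+|e_k| .$$
Multiply the second inequality by $\varphi_k^+$. Using Lemma 1 and (14),
$$\begin{aligned}\mathbb E[\Delta_k\varphi_k^+]&\le\mathbb E[\Delta_{k-1}L_k\varphi_k]+\mathbb E[|\psi_{k-1}|L_k\varphi_k^-]+\mathbb E|e_k\varphi_k|\\&\le\mathbb E[\Delta_{k-1}(\varphi_{k-1}+e_k')]+6\zeta^J\\&\le\mathbb E[\Delta_{k-1}\varphi_{k-1}^+]+8\zeta^J .\end{aligned}$$
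We have $\Delta_0=0$, $\varphi_l=1$ and $\mathbb E\ell_l=\mathbb E\psi_l=1$. Therefore
$$\mathbb E|\ell_l-\psi_l|=2\,\mathbb E\Delta_l\le16l\zeta^J,\qquad\Pr(\ell_l<\tfrac12)\le65l\zeta^J .$$

The function $x\mapsto-\log\max\{x,1/2\}$ is 2-Lipschitz and is at most $-(x-1)+(x-1)^2$. On the event $\ell_l<1/2$, use Jensen's bound $-\log\ell_l\le\mathbb E(-\log L_{(0,l]}\mid V_0,V_l)$. Its right side has $L^2$ norm at most $Cl$. Hence
$$\mathbb E[-\log\ell_l]\le J^2\delta+32l\zeta^J+Cl\sqrt{65l\zeta^J}.$$
Summing over the blocks bounds the average of (3) by $2J^2\zeta^8+Cm^{3/2}\zeta^{J/2}$. This is at most $1/50$ when $c$ is small. ∎

### C. Choice of signal strength

In model (1), $\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)=m\tau^2/2$. Thus $\mathcal R\ge1/(50m)$ for any memory size. This proves the theorem when $m_\times=m$. Assume now that $m_\times<m$, so $S<D$.

First take $\kappa=\tau^2$. After multiplication by $m/n$, the first two terms of (5) are at most $\tau^2m_\times$ and $\tau^4m_Y$. For the latter bound, use $n\le D_{\min}$ and $\sqrt S\le D_{\max}$. The third term becomes
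$$\tau^4\min\Big\{m,\ \frac{mS}{nD_2}+\frac{m\sqrt S}{D_2}\Big\}.$$
This equals $\tau^4m_Y$ if $n=m$. It is at most $\tau^2m_\times+\tau^4m_Y$ if $n=D_1$. It is at most $2\tau^4m_Y$ if $n=D_2$, since $\min\{1,x^2+x\}\le2\min\{1,x\}$.

Consequently $(m/n)\eta\le2\tau^2m_\times+3\tau^4m_Y$. Proposition 1 yields
$$\mathcal R\ge\frac1{6\Gamma}\min\{1,\ m_\times^{-1},\ m_Y^{-1/2}\}.\tag{15}$$

Next fix the response direction to be a coordinate vector $e$, and take $X=\tau(1-\tau^2)^{-1/2}ue^\top$. The other response coordinates are pure noise and can be included in the seed. Multiplying the informative coordinate by $\sqrt{1-\tau^2}$ gives our Gaussian family with $M=0$ and $\kappa=0$. Here $n=1$ and $\eta\le2\tau^2S/D_1$, so
$$\mathcal R\ge\frac1{3\Gamma}\min\Big\{1,\ \frac{D_1}{mS}\Big\}.$$
Together with $\mathcal R\ge1/(50m)$, this gives $\mathcal R\ge c\min\{1,m_B^{-1}\}/\Gamma$. The larger of this bound and (15) is at least $c\Psi/\Gamma$. ∎

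## VII. Proof of Theorem 2

Take $\tau^2=2\lambda/m$. Among $B_k,Y_k$, let $G_k$ be the vector of dimension $D_{\max}$ and $H_k$ the other one, with $G_k=Y_k$ in a tie. Let $x,y$ be the corresponding vectors among $u,v$. Consider the model
$$H_k\sim\mathcal N(0,I),\qquad G_k\mid H_k\sim\mathcal N(\tau\langle H_k,y\rangle x,I).$$
If $N\le M$, this is (1). Otherwise the two covariances differ by $O(\tau^2)$ in Frobenius norm. The total divergence is then $O(m\tau^4)=O(c^2)$, so the replacement costs at most $1/50$ in total variation.

Split the samples into $p=\lceil C_1\lambda\log2\lambda\rceil$ nearly equal blocks, and condition on all $H_k$. In a block with data matrices $G,H$, we have $G\sim\mathcal N(\mu,I)$, where $\mu=\tau(Hy)x^\top$. Replace its likelihood ratio by the density $\widetilde L\propto\exp([\langle\mu,G\rangle])$, where $[\cdot]$ clips to $[-1,1]$. Then $e^{-2}\le\widetilde L\le e^2$.

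The original and clipped laws agree conditionally on $|\langle\mu,G\rangle|\le1$. Their distance is therefore at most $C\exp(-1/(8\|\mu\|_F^2))$ when $\|\mu\|_F^2\le1/2$. A chi-square tail bound gives $\|\mu\|_F^2\le16\lambda/p$ in every block, except with probability $pe^{-m/(2p)}$. Choosing $C_1$ large and then $c$ small makes the total cost of clipping at most $1/50$.

For $|f|_2=1$, the function $G\mapsto\mathbb E_\theta[f\widetilde L]$ is $e^2\sigma$-Lipschitz, where
$$\sigma^2=\big\|\mathbb E_\theta\operatorname{vec}(\mu)\operatorname{vec}(\mu)^\top\big\|=\tau^2\|H\|^2/D.$$
Let $\ell$ be the conditional expectation of $\widetilde L$ given the two endpoint values. Choose unit test functions $f_w$ for $\ell-1$, as in Step 1. Gaussian concentration gives
$$\mathbb E(\ell-1)^2\le\mathbb E\max_w\langle f_w,\widetilde L-1\rangle_\theta^2\le C\sigma^2S.$$
Since $\ell\ge e^{-2}$ and $\mathbb E\ell=1$, we also have $\mathbb E[-\log\ell]\le C\sigma^2S$.

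A block of length $l$ has $\mathbb E\|H\|^2\le C(l+D_{\min})$. Thus the average of (3) is at most
$$\frac{CS\tau^2(m+pD_{\min})}{D}\le\frac{C'S\lambda^2\log2\lambda}{\min\{D,mD_{\max}\}} .$$
If this were at most $1/50$, the total variation distance would be at most $1/10+2/50<1/6$. We would obtain $\mathcal R\ge2\lambda/m$, a contradiction. ∎

## VIII. Proof of Theorem 3

Again let $\gamma=1$. In this section, $\widetilde O$ hides a fixed power of $Kdr\log2m$. The zero estimator has error at most one. Since $\Psi\ge1/m$, we may assume that $m$ exceeds any fixed such power. We may also assume $r\le D$ and $s\le(mD)^C$, since $\Psi(m,s)=1/m$ for $s\ge D$.

There is a $1/m$-net $\mathcal C\subset\mathbb X$ with $\log|\mathcal C|\le H:=CKdr^2\log(Km)$. To construct it, cover each left-orthogonal factor in spectral norm and telescope the product, as in [20]. The next lemma combines the sketches of [17] with median-of-means selection (see [18]).

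**Lemma 3.** *Let $\xi_1,\dots,\xi_l\in\mathbb R^p$ be i.i.d., with mean $x$ and covariance at most $\sigma^2I$. Suppose $l\le m$, $\sigma\ge1$ and $p,\sigma\le D^C$. Let $\mathcal M$ be a known subset of the unit ball, with $\log|\mathcal M|\le H$ and $\operatorname{dist}(x,\mathcal M)\le2/m$. Using $t\ge CH$ counters of $O(\log(mDt))$ bits, one pass finds $\hat x\in\mathcal M$ such that*
$$\|\hat x-x\|^2\le CH^2\,\frac{\sigma^2}{l}\Big(1+\frac pt\Big)$$
*with probability at least $1-1/(10K)$.*

*Proof.* The bound is trivial if $l<CH$. Otherwise form $g=\lceil40H\rceil$ groups of size $l'=\lfloor l/g\rfloor$, and let $t'=\lfloor t/g\rfloor\ge128$. For each group, store $\Pi\bar\xi$. Here $\bar\xi$ is the group average, and $\Pi$ is an independent $t'\times p$ matrix of random signs divided by $\sqrt{t'}$.

For $y\in\mathcal M$ and a unit vector $w$, the statistic $\langle\Pi w,\Pi(\bar\xi-y)\rangle$ has mean $\langle w,x-y\rangle$. Its variance is at most
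$$\rho^2+\frac{2\|x-y\|^2}{t'},\qquad\rho^2=\frac{\sigma^2}{l'}\Big(1+\frac{2p}{t'}\Big).$$
Its median over the groups is within $2\rho+\|x-y\|/4$ of the mean, except with probability $e^{-g/8}$. Take a union bound over all $y\in\mathcal M$ and all normalized differences $w$ of points in $\mathcal M$.

Choose $\hat x$ to minimize the largest absolute median over these $w$. Let $y_0\in\mathcal M$ be nearest to $x$. Its objective value is at most $\frac54\|x-y_0\|+2\rho$. If $\hat x\ne y_0$, testing in the direction $y_0-\hat x$ shows that the value at $\hat x$ is at least $\frac34\|x-\hat x\|-2\|x-y_0\|-2\rho$. Hence $\|\hat x-x\|\le10/m+6\rho$.

Chebyshev's inequality bounds all counters by $(mDt)^C$, except with probability $1/(20K)$. Rounding the increments to $O(\log(mDt))$ bits then changes each statistic by at most $1/m$. ∎

We can alternatively store rounded raw samples and run this procedure within one update, with $t\ge p$. For the quadratic statistics below, $O(\log(mD))$ bits per coordinate suffice by the same rounding argument.

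**Cross moments.** Take $\xi=BY^\top$ and $\mathcal M=\mathcal C$. The mean is $X$. For $\|W\|_F=1$,
$$\mathbb E\langle W,\xi\rangle^2\le\langle W,X\rangle^2+2\|WX^\top\|_F^2+1\le4 .$$
Sketching gives squared error $\widetilde O(1/m+D/(ms))$. Storing samples gives $\widetilde O(1/m+D_{\max}/s)$. The better bound is $\widetilde O(1/m_\times)$.

**Responses first.** For $1\le i\le M$, unfold $X$ and $Y$ as matrices $X^{[i]}$ and $Y^{[i]}$ whose columns are indexed by the last $i$ modes. Then $\operatorname{rank}X^{[i]}\le r$.

Run stages $i=i_0,\dots,M$, each with $\lfloor m/K\rfloor$ fresh samples. At the first stage put $Q_{i_0}=I$. At later stages put $Q_i=I_d\otimes U_{i-1}$, where $U_{i-1}$ has at most $r$ orthonormal columns. Use
$$\xi=Q_i^\top Y^{[i]\top}Y^{[i]}Q_i-d^{M-i}I .$$
Its mean is $A_i(X)=Q_i^\top X^{[i]\top}X^{[i]}Q_i$. Since $\operatorname{Cov}Y\preceq2I$, its covariance is at most $8d^{M-i}I$.

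Apply Lemma 3 with $\mathcal M=A_i(\mathcal C)$ to obtain $\hat A_i$, which has rank at most $r$. Let $U_i$ be $Q_i$ times an orthonormal basis of the range of $\hat A_i$. All the $U_i$ are specified by the selected net points, which take $O(KH)$ bits.

Let $P$ project onto the kernel of $\hat A_i$. The energy lost at stage $i$ is
$$\|X^{[i]}Q_i\|_F^2-\|X^{[i]}U_i\|_F^2=\operatorname{tr}(PA_i(X)P)\le\sqrt r\,\|A_i(X)-\hat A_i\|_F .$$
These losses telescope. With $U=U_M$,
$$\|X-XUU^\top\|_F^2\le\sqrt r\sum_i\|A_i(X)-\hat A_i\|_F .$$

For sketching, choose the largest $i_0\le M$ with $d^{2i_0}\le s$. Every stage then has $p\le s$ and $d^{M-i}\le1+dD_2/\sqrt s$. Its squared error is $\widetilde O(1/m+D_2/(m\sqrt s))$. Alternatively, take $i_0=M$ and store only responses, which gives squared error $\widetilde O(1/m+D_2/s)$. The better choice yields
$$\|X-XUU^\top\|_F^2=\widetilde O(m_Y^{-1/2}).$$

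Finally, apply Lemma 3 to $\xi=BY^\top U$ on $\lfloor m/K\rfloor$ further samples, with $\mathcal M=\mathcal CU$. Here $p\le rD_1$ and $\sigma^2=4$. This estimates $XU$ with squared error $\widetilde O(1/m_B)$. Multiplying the estimate by $U^\top$ gives total squared error $\widetilde O(1/m_B+m_Y^{-1/2})$.

There are at most $K$ stages, so all succeed with probability at least $9/10$. Choosing in advance the best of the zero estimator and these two estimators proves the theorem. ∎

## IX. Auxiliary Results Used in the Proofs

**Lemma 4 (Hypercontractivity; see [21]).** *A Hilbert-space-valued polynomial $F$ of degree at most $l$ in independent uniform signs, or in independent standard Gaussians, satisfies $\|F\|_p\le(p-1)^{l/2}\|F\|_2$ for $p\ge2$.*

**Lemma 5 (Latała [14]).** *Let $g_1,\dots,g_l$ be independent standard Gaussian vectors, and let $A$ be a tensor of order $l$. For $p\ge2$,*
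$$\|\langle A,g_1\otimes\dots\otimes g_l\rangle\|_p\le C_l\sum_{\mathcal P}p^{|\mathcal P|/2}\sup_{\|z_I\|_F\le1}\Big\langle A,\bigotimes_{I\in\mathcal P}z_I\Big\rangle .$$
*The sum is over partitions of $\{1,\dots,l\}$, and $z_I$ carries the indices in $I$.*

**Lemma 6 (Iterated noncommutative Khintchine inequality [15], [16]).** *Let*
$$\mathsf T=\sum_\iota g_1(\iota_1)\cdots g_l(\iota_l)A_\iota,$$
*where the $g_i$ are independent standard Gaussian vectors. Suppose their lengths and the dimensions of the matrices $A_\iota$ are at most $p$. For $U\subseteq\{1,\dots,l\}$, let $A^U$ be the matrix with blocks $A_\iota$, block columns indexed by $\iota_U$ and block rows indexed by $\iota_{U^c}$. Then, for $q\ge2$,*
$$\big\|\,\|\mathsf T\|\,\big\|_q\le C_{l,q}(\log2p)^{l/2}\max_U\|A^U\| .$$

The $L^q$ form follows from the bound in expectation by the equivalence of moments of Gaussian chaos.
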